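# Autoregressive Learning under a Memory Budget: A Sharp Memory–Sample Tradeoff in Joint KL

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much a learned next-token predictor must remember about its prefix for its joint Kullback–Leibler (KL) error to be horizon-free. Consider binary sequences of length H, a finite class Π, n training sequences, and a predictor that carries m bits from one token to the next. For polylogarithmic m up to m = H, we show that the minimax estimation error is Θ(H log|Π|/(mn)). A blockwise Bayesian learner attains this rate under arbitrary misspecification, with approximation ratio one. The lower bound is unconditional and covers all improper learners. It holds even when every policy emits independent tokens after a short prompt, so that representing the truth takes almost no memory. Its main ingredient is a new pseudorandomness theorem: a random code observed through heavy noise fools streaming algorithms whose memory far exceeds the logarithm of the code size.

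## 1 Introduction

A policy $\pi=(\pi_1,\dots,\pi_H)$ defines the sequence law $P^\pi(u_{1:H})=\prod_h\pi_h(u_h\mid u_{<h})$. Given a class $\Pi$ and $n$ sequences from an unknown $\pi^\star$, one seeks a guarantee of the form

$$
\mathbb E\,\mathrm{KL}(P^{\pi^\star}\|P^{\hat\pi})\le \underbrace{C_{\rm apx}\min_{\pi\in\Pi}\mathrm{KL}(P^{\pi^\star}\|P^{\pi})}_{\text{approximation error}}+\underbrace{C_{\rm est}\,\frac{\log|\Pi|}{n}}_{\text{estimation error}}.
$$

Xu et al. (2025) compare two improper learners. The joint Bayesian posterior pays for $\log|\Pi|$ once. The per-step posterior on the lifted class $\Pi_1\times\dots\times\Pi_H$ pays for it $H$ times. They interpret the difference as a computational–statistical tradeoff. However, their lower bounds, and those in the expanded version (Xu et al., 2026), concern learners that output a member of the class. They do not identify a resource that improper learners must spend.

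The two learners also differ after training. The lifted learner freezes its mixing weights, so it remembers only what the policies themselves need. The joint posterior keeps updating its weights along the test sequence, and its direct implementations store either the whole prefix or one weight per policy. This is the resource that separates a recurrent model with a fixed state from an attention model with a growing cache. We therefore ask:

*How much inference-time memory does horizon-free estimation require, when the policies themselves require almost none?*

### 1.1 Contributions

- **An upper bound at every memory budget.** Lifting by blocks gives $C_{\rm apx}=1$ and $C_{\rm est}=O(1+H/m)$ with $m$ bits. (See Theorem 3.1.)
- **A matching lower bound.** Every learner with an $m$-bit output has $C_{\rm est}=\Omega(H/m)$ in the worst case, regardless of training time and parameter count. Horizon-free estimation thus requires memory linear in the horizon. (See Theorem 3.2.)
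- **Pseudorandomness with a seed shorter than the memory.** Under noise with small correlation $\rho$, a code of log-size $O(\rho^2m)$, plus a polylogarithmic term, fools all $m$-bit machines. The term $\rho^2m$ is optimal. (See Theorem 3.3.)

The appendix contains all proofs.

## 2 Problem setting

Tokens lie in an alphabet of size $V$. The learner knows the finite class $\Pi$ and observes $S_1,\dots,S_n\overset{\rm iid}{\sim}P^{\pi^\star}$. Logarithms are natural unless marked, and $\lesssim$ hides absolute constants.

An **$m$-bit machine** has a fixed initial state $z_0$ and updates $z_h=F_h(z_{h-1},u_h)$, where each $z_h$ takes at most $2^m$ values. An **$m$-bit predictor** is a policy for which $\hat\pi_h(\cdot\mid u_{<h})$ is a function of $h$ and the state $z_{h-1}$ of such a machine. Its update and output maps may depend arbitrarily on $h$, $\Pi$, the training data and the learner's random bits. Only the state is charged.

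The class has an **$m_0$-bit context** if all its policies predict from the state of one common $m_0$-bit machine. For example, order-$r$ Markov policies have an $\lceil r\log_2V\rceil$-bit context. Proper learners, and per-step mixtures with frozen weights, output $m_0$-bit predictors.

## 3 Main Results

### 3.1 Joint-KL Guarantees: Block Lifting and a Memory Barrier

**Blockwise posterior.** Cut $[H]$ into consecutive blocks of length $\ell$, with the last possibly shorter. For a block $I$, let $\mathcal L_I^\pi(u)=\prod_{h\in I}\pi_h(u_h\mid u_{<h})$. At a step $h\in I$, define probability weights on $\Pi$ and a predictor by

$$
q_h^i(\pi)\propto\prod_{j\le i}\mathcal L_I^\pi(S_j)\prod_{t\in I,\,t<h}\pi_t(u_t\mid u_{<t}),\qquad
\hat\pi_h=\frac1{n+1}\sum_{i=0}^n\sum_{\pi\in\Pi}q_h^i(\pi)\,\pi_h. \tag{1}
$$

If all weights vanish, use uniform ones. The choices $\ell=1$ and $\ell=H$ give the lifted and joint posteriors, averaged over sample sizes.

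**Theorem 3.1** (Upper bound). *Let $\Pi$ have an $m_0$-bit context, let $m\ge m_0$, and set $\ell=1+\lfloor (m-m_0)/\log_2V\rfloor$. Then (1) is an $m$-bit predictor, and for every $\pi^\star$ and $n\ge0$,*

$$
\mathbb E\,\mathrm{KL}(P^{\pi^\star}\|P^{\hat\pi})\le\min_{\pi\in\Pi}\mathrm{KL}(P^{\pi^\star}\|P^{\pi})+\Big\lceil\frac H\ell\Big\rceil\frac{\log|\Pi|}{n+1}.
$$

This is the classical progressive mixture (Barron, 1987; Yang and Barron, 1999), applied to each block. It stores raw tokens and discards them at every block boundary. One might expect a learned summary of the prefix to do much better, especially when $m\gg\log|\Pi|$ and the state could hold the name of the true policy many times over. Our main theorem rules this out.

**Theorem 3.2** (Lower bound for all learners). *There are absolute constants $c,C>0$ such that the following holds. Let $H\ge2$, $n\ge k\ge C\log^2H$, and $C(\log^4H+\log k)\le m\le H$. There is a class $\Pi$ over $\{\pm1\}$ with $\log|\Pi|\le k$ for which every learner that outputs an $m$-bit predictor satisfies*

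$$
\max_{\pi^\star\in\Pi}\mathbb E\,\mathrm{KL}(P^{\pi^\star}\|P^{\hat\pi})\ge c\,\frac Hm\cdot\frac kn .
$$

*Under every policy in $\Pi$, the tokens are independent given a prompt of at most $1+\log_2k$ tokens. All per-step log-likelihood ratios between policies are at most $1$.*

The hard class has a context of at most $m/2$ bits. Hence, over binary classes with such a context and with $\log|\Pi|\le k$, the worst-case minimax excess risk in this range is

$$
\Theta\Big(\frac{Hk}{mn}\Big).
$$

Doubling the memory is therefore worth as much as doubling the data. At $m=H$ there is no constraint and the rate is horizon-free. At polylogarithmic memory, the factor $H$ paid by lifting is necessary up to logarithms, for every way of choosing the frozen weights.

Known memory bounds for copying (Jelassi et al., 2024) or for imitating a given teacher (Feng and Meng, 2026) are representational: the target itself needs a large state. Arda et al. (2026) separate attention from state-space models in Bayes regret for in-context tasks. In Theorem 3.2, a predictor with $O(\log k)$ bits represents the truth exactly. The memory is needed only because the learner is uncertain which policy is true.

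### 3.2 Noisy Codes: Fooling Machines with Large Memory

For $\theta\in\{\pm1\}^L$, let $P_\theta$ be the law of independent signs $y_t$ with means $\rho\theta_t$. Let $U$ be the uniform law on $\{\pm1\}^L$. A *code* is a multiset $\Theta$ of such vectors. It **$\delta$-fools** a machine if, at every time $t\le L$, the laws of $z_t$ under $\mathbb E_{\theta\sim\Theta}P_\theta$ and under $U$ are within total variation $\delta$.

**Theorem 3.3** (Noisy codes fool large memory). *Let $L\ge2$, $m\ge1$, $0<\rho\le1/5$ and $0<\delta<1/2$. There is a code that $\delta$-fools every $m$-bit machine and satisfies*

$$
\log|\Theta|\lesssim\rho^2m+\big(\rho^3m+\log(L/\delta)\big)\log L .
$$

*If also $\rho\le1/\log L$, the bound is $O(\rho^2m+\log L\log(L/\delta))$. Conversely, if $m\le L$ and $\delta\le\rho^2/8$, every such code has $\log|\Theta|\ge\rho^2m/8$.*

Without a memory limit, soft covering (Wyner, 1975) uses a code of log-size of order $\rho^2L$. Theorem 3.3 replaces the length $L$ by the memory $m$. A union bound over machines cannot give this, because their number is doubly exponential in $m$. Earlier results on pseudorandom strings plus noise (Haramaty et al., 2018; Forbes and Kelley, 2018) are explicit, but use seeds longer than the memory.

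The closest lower bounds are for parity learning (Raz, 2016) and its noisy version (Garg et al., 2021), for which a recent preprint (arXiv:2612.49123) announces an optimal bound. There, each sample includes a fresh random query. Those bounds are a natural route to a version of Theorem 3.2 for policies that read such queries. Our stream has no queries, and the machine knows every policy's future predictions in advance.

The proof rests on a structure lemma. Given any state that is not too rare, the posterior of a *uniform* $\theta$ is close to the convex hull of one small, fixed family of functions (Lemma A.2). A random code is a good sample for this family. We can therefore transfer the evolution of the posterior from the cube to the code, one token at a time.

The theorem also settles the case without training data.

**Corollary 3.4** (In-context prediction). *There are absolute constants $c,C>0$ such that, if $H\ge2$, $m\le H$ and $C\log^2H\le k\le m/\log^2H$, some family of at most $e^k$ product distributions on $\{\pm1\}^H$ satisfies $\max_P\mathrm{KL}(P\|P^{\hat\pi})\ge ckH/m$ for every $m$-bit predictor $\hat\pi$.*

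Sharan et al. (2018) show that a window of $m$ tokens gives per-token KL error at most $k/m$ when the past and future share $k$ nats. They prove this optimal among window-based predictors. Corollary 3.4 gives the same order against every use of $m$ bits, already for product distributions.

**Discussion.** The barrier concerns prediction from a supplied prefix. Sampling a whole sequence from a mixture of policies needs little memory, since one can draw the policy first.

Our bounds are in expectation and worst-case: the hard class depends on $(H,m,k,n)$, and its code is non-explicit. Below the memory threshold of Theorem 3.2, monotonicity in $m$ determines the rate only up to polylogarithmic factors. Theorem 3.1 controls memory but not running time.

## References

Arda, E., Cayci, S., and Eryilmaz, A. (2026). A comparative analysis of attention versus state-space models for in-context learning. arXiv:2609.32341.

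arXiv:2612.49123. An optimal memory lower bound for learning parity with noise. Preprint.

Barron, A. (1987). Are Bayes rules consistent in information? In *Open Problems in Communication and Computation*.

Dudley, R. (2002). *Real Analysis and Probability*. Cambridge University Press.

Eldan, R. (2020). Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probability Theory and Related Fields*.

Feng, P. and Meng, C. (2026). Recursive memory for prediction and generation. arXiv:2611.13760.

Forbes, M. and Kelley, Z. (2018). Pseudorandom generators for read-once branching programs, in any order. *FOCS*.

Garg, S., Kothari, P., Liu, P., and Raz, R. (2021). Memory-sample lower bounds for learning parity with noise. arXiv:2107.02320.

Göös, M., Pitassi, T., and Watson, T. (2017). Query-to-communication lifting for BPP. *FOCS*.

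Haramaty, E., Lee, C. H., and Viola, E. (2018). Bounded independence plus noise fools products. *SIAM Journal on Computing*.

Jelassi, S., Brandfonbrener, D., Kakade, S., and Malach, E. (2024). Repeat after me: Transformers are better than state space models at copying. *ICML*.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

Rajaraman, N., Yang, L., Jiao, J., and Ramchandran, K. (2020). Toward the fundamental limits of imitation learning. *NeurIPS*.

Raz, R. (2016). Fast learning requires good memory: A time-space lower bound for parity learning. *FOCS*.

Sharan, V., Kakade, S., Liang, P., and Valiant, G. (2018). Prediction with a short memory. *STOC*.

Wyner, A. (1975). The common information of two dependent random variables. *IEEE Transactions on Information Theory*.

Xu, Y., Yuan, Y., and Zhan, R. (2025). Autoregressive learning under joint KL analysis: Horizon-free approximation and computational-statistical tradeoffs. *NeurIPS MLxOR Workshop*.

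Xu, Y., Yuan, Y., and Zhan, R. (2026). Autoregressive learning in joint KL: Sharp oracle bounds and lower bounds. arXiv:2605.12316.

Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*.

## A Proofs of Main Results

### A.1 Proofs from subsection 3.1

**Proof of Theorem 3.1.** The predictor stores the context at the start of the current block and the tokens read since then, of which there are at most $\ell-1$. These determine (1) and take at most $2^{m_0}V^{\ell-1}\le2^m$ values. At the end of a block it advances the context and clears the tokens.

Fix $\pi\in\Pi$ with finite KL from $\pi^\star$; if there is none, the claim is trivial. Let $\hat\pi^i$ be the policy with conditionals $\sum_{\pi'}q_h^i(\pi')\pi'_h$, and let $S_{n+1}$ be a fresh sequence. In each block, Bayes' rule telescopes almost surely:

$$
\prod_{i=0}^n\mathcal L_I^{\hat\pi^i}(S_{i+1})=\frac1{|\Pi|}\sum_{\pi'\in\Pi}\prod_{j=1}^{n+1}\mathcal L_I^{\pi'}(S_j)\ge\frac1{|\Pi|}\prod_{j=1}^{n+1}\mathcal L_I^{\pi}(S_j).
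$$

Multiply over blocks and take expected logarithms. Since $\hat\pi^i$ is independent of $S_{i+1}$,

$$
\sum_{i=0}^n\mathbb E\,\mathrm{KL}(P^{\pi^\star}\|P^{\hat\pi^i})\le(n+1)\,\mathrm{KL}(P^{\pi^\star}\|P^\pi)+\lceil H/\ell\rceil\log|\Pi|.
$$

By the chain rule and convexity at each step, the joint KL of $\hat\pi$ is at most the average joint KL of the $\hat\pi^i$. ∎

For the lower bound, we first convert fooling into prediction error.

**Lemma A.1.** *Suppose $\Theta$ $(\rho^2/8)$-fools all $(m+1)$-bit machines. Then every $m$-bit predictor on $L$ tokens satisfies $\mathbb E_{\theta\sim\Theta}\mathrm{KL}(P_\theta\|P^{\hat\pi})\ge L\rho^2/4$.*

*Proof.* Let $a_t=a_t(z_{t-1})\in[-1,1]$ be the predicted mean. By Pinsker's inequality, the conditional KL at step $t$ is at least

$$
\tfrac12(\rho\theta_t-a_t)^2\ge\rho^2/2-\rho\theta_ta_t.
$$

Under $\theta\sim\Theta$ and $y\sim P_\theta$, we have $\mathbb E[\rho\theta_ta_t]=\mathbb E[y_ta_t]$. The product $y_ta_t\in[-1,1]$ is a function of $(z_{t-1},y_t)$, which is the state of an $(m+1)$-bit machine. Its mean under $U$ is zero, so $\mathbb E[y_ta_t]\le\rho^2/4$. Sum over $t$. ∎

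The bound on $\mathbb E[y_ta_t]$ is linear in $a_t$. The lemma, and with it Theorem 3.2, therefore also covers randomized state updates, even if predictions are averaged over the random bits.

**Proof of Theorem 3.2.** We hide codewords behind rare prompts, a standard device in imitation-learning lower bounds (Rajaraman et al., 2020).

Set $L=\lfloor H/2\rfloor$ and $\rho=\log H/\sqrt m$. For large $C$, we have $\rho\le\min\{1/5,1/\log H\}$ and $\rho^2\ge1/H$. The existence part of Theorem 3.3 gives a code $\Theta$ satisfying the hypothesis of Lemma A.1, with $\log|\Theta|\le k_0:=C_1\log^2H$. Here $C_1\ge1$ is absolute, and we take $C\ge C_1$. Let $N$ be the largest power of two not exceeding $k/k_0$.

Policies are indexed by $(\theta^1,\dots,\theta^N)\in\Theta^N$ and generate tokens as follows.

1. The first token is $+1$ with probability $N/(2n)$.
2. The next $\log_2N$ tokens are uniform and encode an index $j\in[N]$.
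3. If the first token is $+1$, the next $L$ tokens follow $P_{\theta^j}$.
4. All remaining tokens are independent and uniform.

The prompt has length $1+\log_2N\le m/2$, so the construction fits in $H$ steps. Also $\log|\Pi|\le Nk_0\le k$, and the per-step log-ratios are at most $\log\frac{1+\rho}{1-\rho}\le1$.

Draw the $\theta^j$ independently and uniformly from $\Theta$. The prompt $(+1,j)$ has probability $1/(2n)$, so it is absent from the training set with probability at least $1/2$. Conditional on its absence, $\theta^j$ is uniform and independent of the learned predictor. Started from its state after this prompt, the predictor is an $m$-bit predictor on $L$ tokens, and Lemma A.1 applies. The chain rule gives Bayes risk at least

$$
N\cdot\frac1{2n}\cdot\frac12\cdot\frac{L\rho^2}4\ \ge\ \frac{k}{2k_0}\cdot\frac{H}{3}\cdot\frac{\log^2H}{16\,nm}\ =\ \frac{kH}{96\,C_1\,nm}.\qquad∎
$$

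### A.2 Proofs from subsection 3.2

Write $T_\rho g(\theta)=\mathbb E_{y\sim P_\theta}g(y)$. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^L$ and $\Phi$ the standard normal distribution function. The symbols $\xi,\xi_1,\xi_2$ denote fresh samples from $\gamma$. The operator $O_\sigma f(x)=\mathbb Ef(\sigma x+\sqrt{1-\sigma^2}\,\xi)$ is self-adjoint on $L^2(\gamma)$. We write $A^R$ for the closed $R$-neighborhood of a set $A$.

We use four standard facts.

- **Hypercontractivity** (O'Donnell, 2014, Ch. 11): $\|O_\sigma f\|_2\le\|f\|_{1+\sigma^2}$.
- **Gaussian isoperimetry** (Ledoux and Talagrand, 1991): $\gamma(A^R)\ge\Phi(\Phi^{-1}(\gamma(A))+R)$.
- **Strassen's theorem** (Dudley, 2002, §11.6): if $\mu(A)\le\gamma(A^R)+\eta$ for all closed $A$, there is a coupling of $X\sim\gamma$ and $Y\sim\mu$ with $\Pr(\|Y-X\|>R)\le\eta$.
- **Sheppard's formula** (O'Donnell, 2014): the signs of two standard Gaussians with correlation $\sigma$ have correlation $\frac2\pi\arcsin\sigma$.

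**Lemma A.2** (Structure of noisy densities). *Let $L\ge2$, $0<\rho\le1/5$, $0<\eta<1/2$ and $\Lambda\ge\log(1/\eta)$. There are $K\ge1$ and a finite family $\mathcal C$ of functions $\{\pm1\}^L\to[0,K]$, containing the constants $0$ and $1$, such that*

$$
\log K+\log\log|\mathcal C|\lesssim\rho^2\Lambda+\big(\rho^3\Lambda+\log(1/\eta)\big)\log L
$$

*and the following holds. For every probability density $g\le e^\Lambda$ with respect to $U$, the function $T_\rho g$ is within $6\eta$ of $\operatorname{conv}\mathcal C$ in $L^1(U)$.*

Hypercontractivity alone bounds the $L^2$ norm of a noisy density by $e^{O(\rho^2\Lambda)}$. We split the density into pieces for which, after a translation, the exponent improves to $O(\rho^3\Lambda+\log(1/\eta))$. Each piece is then close to a low-degree polynomial times a translated Gaussian. The splitting is in the spirit of density-restoring partitions (Göös et al., 2017) and of measure decompositions by tilts (Eldan, 2020).

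*Proof.* **(1) Gaussian coupling.** Put $\sigma=\sin(\pi\rho/2)<1/3$. Let $Y\sim\mu:=(g\circ\operatorname{sign})\gamma$ and $W=\sigma Y+\sqrt{1-\sigma^2}\,\xi$. Given $\operatorname{sign}Y=y$, the signs of $W$ are independent with means $\rho y_t$, by Sheppard's formula. Thus $\operatorname{sign}W$ has density $T_\rho g$.

Set $R=4\sqrt\Lambda$. If $\mu(A)>\eta$, then $\gamma(A)\ge e^{-2\Lambda}$. Isoperimetry and the bound $\Phi(-t)\le e^{-t^2/2}$ then give $\gamma(A^R)\ge\Phi(2\sqrt\Lambda)\ge1-\eta$. Strassen's theorem therefore lets us write

$$
Y=X+D,\qquad X\sim\gamma,\qquad\Pr(\|D\|>R)\le\eta .
$$

**(2) Splitting.** Put $\tau=\sqrt8\,\sigma<1$ and $s=\tau^2$. Start from the random weight $w_0=\mathbf 1\{\|D\|\le R\}$. While $\mathbb Ew_j>\eta$, choose $d_j$ to maximize

$$
Z_j(d)=\mathbb E\big[w_je^{-\tau\|D-d\|^2/2}\big]
$$

over $\mathbb R^L$. A maximizer exists with $\|d_j\|\le R$, because $Z_j$ is continuous and projecting $d$ onto that ball cannot decrease it. Set

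$$
v_j=w_je^{-\tau\|D-d_j\|^2/2},\qquad w_{j+1}=w_j-v_j,\qquad p_j=\mathbb Ev_j .
$$

Then

$$
p_j\ge Z_j(0)\ge\eta e^{-\tau R^2/2}, \tag{2}
$$

so the process stops after finitely many steps. At that point $\sum_jv_j\le1$ and $\sum_jp_j\ge1-2\eta$.

Fix a piece $j$. Let $\mathbb E_j$ denote expectation after reweighting by $v_j/p_j$, and let $\Delta=D-d_j$. Under this law $\|\Delta\|\le2R$. The inequality $Z_j(d_j+b/\tau)\le Z_j(d_j)$ reads

$$
\mathbb E_je^{\langle b,\Delta\rangle}\le e^{\|b\|^2/(2\tau)}\qquad\text{for all }b\in\mathbb R^L. \tag{3}
$$

**(3) An $L^2$ bound for the translated piece.** Under the reweighted law, let $\psi'$ be the $\gamma$-density of

$$
W'=2\sigma(X+\Delta)+\sqrt{1-4\sigma^2}\,\xi.
$$

This vector has the law of $(W_1+W_2)/\sqrt2$, where

$$
W_1=\tau X+\sqrt{1-s}\,\xi_1,\qquad W_2=\tau\Delta+\xi_2 .
$$

Define $e_\zeta=\exp(\tau\langle\zeta,\Delta\rangle-s\|\Delta\|^2/2)$ and $G_\zeta(x)=\mathbb E[v_je_\zeta\mid X=x]$, with the expectation under the original law. The density of $(W_1,W_2)$ with respect to $\gamma\otimes\gamma$ is $(x,\zeta)\mapsto O_\tau G_\zeta(x)/p_j$.

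The map $(x,\zeta)\mapsto(x+\zeta)/\sqrt2$ sends $\gamma\otimes\gamma$ to $\gamma$. Hence $\psi'$ is a conditional expectation of this joint density and has no larger $L^2$ norm. Conditional Jensen and $v_j\le1$ give $\|G_\zeta\|_{1+s}^{1+s}\le p_j\mathbb E_je_\zeta^{1+s}$. By hypercontractivity and Jensen's inequality,

$$
\|\psi'\|_2^2\le p_j^{-2}\int\big(p_j\mathbb E_je_\zeta^{1+s}\big)^{\frac2{1+s}}d\gamma(\zeta)\le p_j^{-2s}J^{\frac1{1+s}},\qquad J:=\int\big(\mathbb E_je_\zeta^{1+s}\big)^2d\gamma(\zeta).
$$

Let $\Delta,\Delta'$ be independent copies under the reweighted law. Evaluating the Gaussian integral gives

$$
J=\mathbb E\exp\Big((1+s)^2s\langle\Delta,\Delta'\rangle+\tfrac12(1+s)s^2\big(\|\Delta\|^2+\|\Delta'\|^2\big)\Big).
$$

The second term in the exponent is at most $8s^2R^2$. For the first, condition on $\Delta'$ and apply (3) with $b=(1+s)^2s\Delta'$, which has $\|b\|^2\le64s^2R^2$. This gives $J\le e^{40\tau^3R^2}$. Together with (2),

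$$
\|\psi'\|_2^2\le B^2:=\eta^{-2}e^{41\tau^3R^2},\qquad\log B\lesssim\rho^3\Lambda+\log(1/\eta). \tag{4}
$$

**(4) Discretization.** In piece $j$, the vector $W-\sigma d_j$ has the law of $\frac12W'+\frac{\sqrt3}2\xi$. Its $\gamma$-density is therefore $\psi=O_{1/2}\psi'$. The operator $O_{1/2}$ multiplies the Hermite component of degree $i$ by $2^{-i}$. So for $r=\lceil\log_2(B/\eta)\rceil$, the function $\psi$ is within $\eta$ in $L^2(\gamma)$ of a polynomial of degree at most $r$ and norm at most $B$.

Fix an $\eta$-net $\mathcal Q$ of these polynomials in $L^2(\gamma)$, and an $(\eta/2)$-net $\mathcal A$ of the ball of radius $\sigma R$ in $\mathbb R^L$. Neither depends on $g$, and volume bounds allow

$$
\log|\mathcal Q|\le(L+1)^r\log(3B/\eta),\qquad\log|\mathcal A|\le L\log(1+4\sigma R/\eta). \tag{5}
$$

For $(a,q)\in\mathcal A\times\mathcal Q$, translate the signed measure $q\gamma$ by $a$ and push it forward by the sign map. Let $c_{a,q}$ be the resulting $U$-density. Put $K=e^{20\sigma^2\Lambda}/\eta$. Let $\mathcal C$ consist of $0$, $1$ and all the functions $c_{a,q}$ clipped to $[0,K]$. The size bound follows from (4) and (5).

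**(5) Approximation.** Let $f_j$ be the $U$-density of $\operatorname{sign}W$ in piece $j$. The vector $W$ contains independent Gaussian noise of variance $1-\sigma^2$. By Pinsker's inequality, replacing the shift $\sigma d_j$ by its net point $a$ changes the law by at most $\eta$ in $L^1$. Replacing $\psi$ by a net polynomial $q$ costs at most $2\eta$ more. Thus $\|f_j-c_{a,q}\|_1\le3\eta$.

In piece $j$, the $\gamma$-density of $Y$ is at most $e^\Lambda/p_j\le e^{10\Lambda}$, by (2). Hypercontractivity gives $\|f_j\|_2^2\le e^{20\sigma^2\Lambda}$, and so $\mathbb E_U(f_j-K)_+\le\|f_j\|_2^2/K\le\eta$. Clipping is 1-Lipschitz, so some $c_j\in\mathcal C$ has $\|f_j-c_j\|_1\le4\eta$.

Finally, $\|T_\rho g-\sum_jp_jf_j\|_1\le2\eta$, and $\sum_jp_jc_j\in\operatorname{conv}\mathcal C$ because $0\in\mathcal C$. ∎

**Proof of Theorem 3.3.** Apply Lemma A.2 with $\eta=\delta/(23L)$ and $\Lambda=\log(2^m/\eta)$.

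**(1) Choice of the code.** Define

$$
\mathcal C'=\mathcal C\cup\{c(\theta)(1\pm\rho\theta_t):c\in\mathcal C,\ t\le L\},\qquad\mathcal G=\{|a-b|:a,b\in\operatorname{conv}\mathcal C'\}.
$$

Let $\Theta$ consist of $M$ independent uniform vectors, and write $\mathbb E_\Theta$ for the average over its words. Symmetrization, the contraction principle and the maximal inequality for a finite class (Ledoux and Talagrand, 1991) give

$$
\mathbb E\sup_{G\in\mathcal G}(\mathbb E_\Theta G-\mathbb E_UG)\le8K\sqrt{2\log|\mathcal C'|/M}.
$$

For $M=\lceil128K^2\eta^{-2}\log|\mathcal C'|\rceil$, some code therefore satisfies

$$
\mathbb E_\Theta G\le\mathbb E_UG+\eta\qquad\text{for all }G\in\mathcal G. \tag{6}
$$

Its size is as claimed. Fix this code, and then fix any $m$-bit machine.

**(2) Approximation on the cube.** Let $\nu_t(z)=U(z_t=z)$, and discard unreachable states. Put

$$
f_{t,z}(\theta)=\frac{P_\theta(z_t=z)}{\nu_t(z)}=T_\rho\Big(\frac{\mathbf 1\{z_t=z\}}{\nu_t(z)}\Big)(\theta).
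$$

For a family $\varphi=(\varphi_z)_z$, write $|\varphi|_t(\theta)=\sum_z\nu_t(z)|\varphi_z(\theta)|$.

If $\nu_t(z)\ge e^{-\Lambda}$, choose $\varphi_{t,z}\in\operatorname{conv}\mathcal C$ within $6\eta$ of $f_{t,z}$ in $L^1(U)$. Otherwise set $\varphi_{t,z}=0$. At time zero take $\varphi_0=f_0=1$. The states of the second kind have total $\nu_t$-mass at most $\eta$, and $\mathbb E_Uf_{t,z}=1$. Hence

$$
\mathbb E_U|f_t-\varphi_t|_t\le7\eta. \tag{7}
$$

**(3) Transfer to the code.** We have $f_t=A_tf_{t-1}$, where

$$
(A_t\varphi)_z(\theta)=\mathbb E_{y\sim U}\big[\varphi_{z_{t-1}}(\theta)(1+\rho\theta_ty_t)\,\big|\,z_t=z\big].
$$

Under $U$, the sign $y_t$ has mean zero and is independent of $z_{t-1}$. So for every $\theta$,

$$
|A_t\varphi|_t(\theta)\le|\varphi|_{t-1}(\theta). \tag{8}
$$

By (7) and (8), the residual $\varepsilon_t=\varphi_t-A_t\varphi_{t-1}$ satisfies $\mathbb E_U|\varepsilon_t|_t\le14\eta$. Both $\varphi_{t,z}$ and $(A_t\varphi_{t-1})_z$ lie in $\operatorname{conv}\mathcal C'$. Thus $|\varepsilon_{t,z}|\in\mathcal G$, and (6) gives $\mathbb E_\Theta|\varepsilon_t|_t\le15\eta$.

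Since $f_t-\varphi_t=A_t(f_{t-1}-\varphi_{t-1})-\varepsilon_t$, inequality (8) and induction yield

$$
\mathbb E_\Theta|f_t-\varphi_t|_t\le15t\eta .
$$

Each $\varphi_{t,z}$ also lies in $\mathcal G$. By (6) and (7), the total variation distance at time $t$ is

$$
\sum_z\nu_t(z)(\mathbb E_\Theta f_{t,z}-1)_+\le15t\eta+\eta+\sum_z\nu_t(z)(\mathbb E_U\varphi_{t,z}-1)_+\le(15t+8)\eta\le\delta .
$$

**(4) The converse.** Apply Theorem 3.1 to $\{P_\theta:\theta\in\Theta\}$ with $n=0$, $m_0=0$ and $m-1$ bits, so that $\ell=m$. Comparing with Lemma A.1 gives

$$
L\rho^2/4\le\lceil L/m\rceil\log|\Theta|\le(2L/m)\log|\Theta|.\qquad∎
$$

**Proof of Corollary 3.4.** Take $L=H$, $\rho^2=\kappa k/m$ and $\delta=\rho^2/8$, where $\kappa$ is a small absolute constant. For $C$ large in terms of $\kappa$, we have $\rho^2\ge1/H$ and $\rho\le\min\{1/5,1/\log H\}$. Theorem 3.3, applied with $m+1$ bits, gives a code with $\log|\Theta|\lesssim\kappa k+\log^2H$. Choosing $\kappa$ small and then $C$ large ensures $\log|\Theta|\le k$. Lemma A.1 gives the lower bound $H\rho^2/4=\kappa kH/(4m)$. ∎
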